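# Universality and complexity of two-level lot-sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study uncapacitated two-level lot-sizing with one item at each level and $n$ periods. Only partial descriptions of its convex hull are known in the original variables. We show that this hull, and that of its Wagner-Whitin relaxation, are universal even when every demand equals one. The face lattice of every rational polytope occurs as an interval of their face lattices, and every integer vector occurs, up to a common shift, among the stock coefficients of a facet. In both cases a horizon of polynomial length suffices. Moreover, some facets need integer coefficients of size $2^{\Omega(n)}$, and testing membership is P-hard. With arbitrary demands, the same construction shows that optimization is 3SUM-hard under non-speculative costs. Finally, we give an $O(n^{3/2}\log n)$ algorithm for the problem without initial stock when costs are non-speculative, setup costs are nonnegative, and upper-level setup costs are non-increasing.

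**Keywords:** lot-sizing, multi-level, convex hull, universality, separation, dynamic programming.

**MSC Classification:** 52B12, 68Q25, 90B05, 90C11, 90C57

## 1 Introduction

We consider the simplest multi-level production planning problem. An upper level supplies a lower level, which meets a known demand over $n$ periods. Each level pays a setup cost when it produces and may hold inventory. There are no capacities. This model is a substructure of serial, assembly and distribution systems, and hence a natural source of cutting planes for all of them. We ask what its facets look like and how fast it can be solved.

The single-level problem of Wagner and Whitin [17] can be solved in $O(n\log n)$ time, and in linear time under non-speculative costs [1, 8, 16]. Zangwill [18] gives a polynomial algorithm for levels in series. Love [12] gives cost conditions under which some optimal plan is nested, meaning that a level produces only when the next one does. For two levels, the best bound that we know of is the $O(n^2\log n)$ of Melo and Wolsey [13]. We know of no subquadratic bound, even for stationary costs.

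The single-level polyhedra are well understood. Barany et al. [3] describe the convex hull by the $(l,S)$ inequalities. Pochet and Wolsey [14] show that under non-speculative costs it is enough to consider a relaxation in the stock and setup variables, whose hull has only $O(n^2)$ facets. In both descriptions the setup coefficients are sums of demands, and separation needs only sums and minima.

No such description has been found for two levels. Melo and Wolsey [13] give an exact extended formulation with $O(n^3)$ variables. In the original variables, Zhang et al. [19] and Zhao and Zhang [20] give families of valid inequalities. Van Vyve, Wolsey and Yaman [15], whose work is our starting point, extend the Wagner-Whitin relaxation to two levels. They write it as an intersection of discrete lot-sizing sets, describe the hull of each uncapacitated set explicitly, and use the intersection of these hulls as an approximation. The question remains of which inequalities are missing.

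Our main result is that the missing inequalities are as varied as those of arbitrary rational polytopes. With unit demands, the following statements hold both for the two-level hull and for the hull of the relaxation of [15].

- The face lattice of any rational polytope is an interval of the face lattice, for a horizon polynomial in the size of its vertex list.
- Any integer vector, shifted by a constant, is the vector of coefficients of consecutive stock variables in some facet, again for a polynomial horizon.
- Some facets need integer coefficients exponential in $n$.
- Linear programming reduces in logarithmic space to testing membership.

In particular, unless $\mathrm{P}=\mathrm{NC}$, no complete family of inequalities can be separated in polylogarithmic parallel time, as the single-level families can.

The proof rests on an interaction that is absent at one level. An upper-level setup may precede the lower-level setup that it supplies. The holding cost then couples three setup times $u,v,w$ through the term $(u+v-w)^2$. This gives faces whose vertices are the solutions of $u+v=w$ in prescribed sets, and we encode linear systems in these faces. Universality theorems of a different form are known for traveling salesman polytopes [4] and three-way transportation polytopes [6]. Breaking a linear system into very short equations is a standard device, see [6, 11].

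The same interaction shows that optimization under non-speculative costs is 3SUM-hard in the sense of [10]. It disappears when upper-level setup costs are non-increasing, because nested plans are then optimal. For this case, which includes stationary non-speculative costs, we give an $O(n^{3/2}\log n)$ algorithm. It uses path exchanges in Monge graphs, as in [2], and divide and conquer on non-crossing paths, as in [9].

Section 2 defines the model and its relaxation. In Section 3 we construct the faces, prove the universality theorem and derive its consequences. Section 4 treats optimization, and Section 5 lists some open problems.

## 2 The two-level lot-sizing problem and its Wagner-Whitin relaxation

We write $[a,b]=\{a,\dots,b\}$ and $a_{kl}=\sum_{t=k}^l a_t$. Level 0 is the upper level and level 1 the lower level. The demand in period $t$ is $d_t\ge0$, and $y^i_t$ indicates a setup at level $i$. At the end of period $t$, the lower-level stock is $s_t$ and the echelon stock, which is the total at both levels, is $e_t$. In the notation of [15], $s_t=s^1_t$ and $e_t=s^0_t+s^1_t$.

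For a constant $M\ge d_{1n}$, the set $X^{2LS}$ consists of the points $(e,s,y)$ with

$$0\le d_t+e_t-e_{t-1}\le My^0_t,\qquad 0\le d_t+s_t-s_{t-1}\le My^1_t\qquad t\in[1,n],\tag{1}$$

$$e_t\ge s_t\ge0\quad t\in[0,n],\qquad y\in\{0,1\}^{2n}.\tag{2}$$

The middle terms in (1) are the production quantities. After eliminating them, the problem *2LS* is to minimize

$$\sum_{t=0}^n\left(h^0_te_t+h^1_ts_t\right)+\sum_{t=1}^n\left(f^0_ty^0_t+f^1_ty^1_t\right)$$

over $X^{2LS}$. The costs are *non-speculative* if $h^0,h^1\ge0$.

The Wagner-Whitin relaxation $X^{2WW}\supseteq X^{2LS}$ of [15] is defined by (2) and

$$e_{k-1}+My^0_{kt}+My^1_{t+1,l}\ge d_{kl}\qquad 1\le k\le t\le l\le n,\tag{3}$$

$$s_{k-1}+My^1_{kl}\ge d_{kl}\qquad 1\le k\le l\le n.\tag{4}$$

Given $y$, let $\tau^1(t)$ be the last lower-level setup in $[1,t]$, and let $\tau^0(t)$ be the last upper-level setup in $[1,\tau^1(t)]$. Suppose that both exist whenever $d_t>0$. The *late plan* of $y$ produces $d_t$ at level $i$ in period $\tau^i(t)$. It belongs to $X^{2LS}$, and its stocks are

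$$s_k=\sum_{t:\ \tau^1(t)\le k<t}d_t,\qquad e_k=\sum_{t:\ \tau^0(t)\le k<t}d_t.\tag{5}$$

**Observation 1** *Every point of $X^{2WW}$ with setup vector $y$ has stocks at least as large as those in (5).*

For $s_{k-1}$, apply (4), where $l$ is the last period with positive demand in the sum. For $e_{k-1}$, choose $l$ in the same way. If $\tau^1(l)\ge k$, apply (3) with $t=\tau^1(l)$. Otherwise apply (4) and $e_{k-1}\ge s_{k-1}$.

## 3 The two-level polyhedra with unit demands

In this section $d_t=1$ for all $t$, except in Proposition 6. We let $P_n$ denote either $\mathrm{conv}(X^{2LS})$ or $\mathrm{conv}(X^{2WW})$. Both are full-dimensional polyhedra in $\mathbb R^{4n+2}$.

**Theorem 1** *There is a constant $C$ with the following property. Let $A\in\mathbb Z^{m\times c}$ have encoding length $\sigma$, and let $n\ge C\sigma^2$. Then there are late plans $\omega^1,\dots,\omega^m$ and a nonempty set $T$ of late plans such that $F=\mathrm{conv}(T\cup\{\omega^1,\dots,\omega^m\})$ is a face of $P_n$ and*

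$$\left\{\left(g(\omega^1),\dots,g(\omega^m)\right):\ g\text{ affine},\ g=0\text{ on }T\right\}=\{A\xi:\ \xi\in\mathbb R^c\}.\tag{6}$$

Thus the valid inequalities for $F$ that are tight on $T$ reproduce the solutions of the arbitrary system $A\xi\ge0$. To prove the theorem, we first construct a family of faces, then determine the affine functions on them, and finally choose a face that enforces given equations.

### 3.1 Faces defined by $u+v=w$

Let $N\ge1$, $n\ge200N$ and $L=\lfloor n/5\rfloor$, so that $L\ge40N$ and $n\le6L$. Take nonempty sets $U,V\subseteq[0,N]$ and $W\subseteq[0,2N]$.

Fix $y^0_1=y^1_1=y^0_{3L}=1$, at zero cost. Leave free three groups of setups, with costs

$$
\begin{aligned}
f^0_{L+u}&=L^2/2+2Lu+u^2/2 &&u\in U,\\
f^1_{2L+v}&=L^2/2-(L-2)v-v^2/2 &&v\in V,\\
f^1_{4L+w}&=L^2/2-(8L-n-1)w-w^2/2\quad &&w\in W.
\end{aligned}
$$

Fix all other setups to zero, and let $h^0_t=h^1_t=1$ for all $t$. Denote by $\omega(u,v,w)$ the late plan with upper-level setups $1,\ L+u,\ 3L$ and lower-level setups $1,\ 2L+v,\ 4L+w$.

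**Proposition 2** *With these costs and fixed variables, every optimal solution over $X^{2LS}$ or $X^{2WW}$ is a plan $\omega(u,v,w)$ with $(u,v,w)\in U\times V\times W$. Each such plan costs $C_n+(u+v-w)^2/2$, where $C_n$ depends only on $n$.*

**Proof.** By Observation 1, every optimal solution is a late plan. Its holding cost is

$$\sum_{t=1}^n\left(2t-\tau^0(t)-\tau^1(t)\right).$$

Each free setup cost is within $7LN$ of $L^2/2$, so it lies strictly between $12LN$ and $L^2$.

Suppose that a group contains two setups, and remove its last one. Each sum $\tau^0(t)+\tau^1(t)$ decreases by at most $2N$. The holding cost rises by at most $2Nn\le12LN$, so the total cost falls.

Now suppose that a group contains no setup, and add one. No value $\tau^i(t)$ decreases.

- For the third group, $\tau^1(t)$ rises by at least $2L-N$ for all $t\in[4L+2N,n]$.
- For the second group, $\tau^1(t)$ rises by at least $2L-1$ for all $t\in[2L+N,4L-1]$.
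- For the first group, provided that the second contains a setup, $\tau^0(t)$ rises by at least $L-1$ for all $t\in[2L+N,4L-1]$.

In each case the saving is at least $L^2$. Hence an optimal solution has exactly one setup in each group.

Put $j=L+u$, $a=2L+v$ and $b=4L+w$. The holding cost of $\omega(u,v,w)$ is

$$n(n+1)-2(a-1)-(b-a)(a+j)-(n+1-b)(b+3L).$$

Up to a term that depends only on $n$, this equals

$$uv-uw-vw-2Lu+(L-2)v+v^2+(8L-n-1)w+w^2.$$

Adding the three setup costs gives the result. □

Write $\omega(u,v)=\omega(u,v,u+v)$. Fixing binary variables defines a face of $P_n$. So if $u+v=w$ has a solution in $U\times V\times W$, then

$$F(U,V,W)=\mathrm{conv}\{\omega(u,v):\ u\in U,\ v\in V,\ u+v\in W\}$$

is a face of $P_n$.

**Proposition 3** *The functions $(u,v)\mapsto g(\omega(u,v))$ on $[0,N]^2$, with $g$ affine, are exactly those of the form*

$$\alpha(u)+\beta(v)+u\,\theta(v)+\gamma(u+v),\tag{7}$$

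*where $\alpha,\beta,\theta,\gamma$ are arbitrary real functions. Given $g$, the representation can be chosen so that $\theta(v)-\theta(v+1)$ is the coefficient of $s_{2L+v}$ in $g$ for all $v\in[0,N-1]$.*

**Proof.** Keep the notation $j,a,b$, and note that now $b-a=2L+u$. Each setup variable depends on only one of $u$, $v$ and $u+v$. The initial stocks are zero. For $t\ge3L$, the stock $e_t$ is constant and $s_t$ depends only on $u+v$. For $1\le t<3L$, (5) gives

$$e_t=a-t-1+(2L+u)\,\mathbf 1[j\le t],\qquad s_t=a-t-1+(2L+u)\,\mathbf 1[a\le t].$$

Here $e_t$ is a function of $u$ plus a function of $v$, and $s_t$ is a function of $v$ plus $u\,\mathbf 1[2L+v\le t]$. So $g$ has the form (7), where $\theta(v)$ is the sum of the coefficients of $s_t$ over $t\in[2L+v,3L-1]$.

Conversely, the coefficients of $s_{2L},\dots,s_{2L+N}$ can be chosen to produce any $\theta$. The setup coefficients can then be chosen to produce any $\alpha$, $\beta$ and $\gamma$. □

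### 3.2 Encoding linear equations

A *word* is a sequence $z_0,\dots,z_{\ell-1}$ of integers in $[\ell+1,R]$, called *letters*, with $\ell\ge3$. Let $Z$ be its set of letters, and let $V_0=\{z_i-i:\ i\in[0,\ell-1]\}$. The word is *admissible* if, for $z\in Z$ and $i\in[0,\ell-1]$,

$$z-i\in V_0\quad\Longrightarrow\quad z=z_i.$$

Any sequence of $\ell$ symbols becomes an admissible word with $R=\ell(\ell+1)$ when its distinct symbols are renamed $2\ell,3\ell,\dots$. Indeed, $z-i=z_k-k$ then gives $i\equiv k \pmod \ell$, so $i=k$.

Each letter stands for a real variable. For $\xi\in\mathbb R^Z$ and $i\in[0,\ell-3]$, put

$$\mu_i(\xi)=2\xi_{z_{i+1}}-\xi_{z_i}-\xi_{z_{i+2}}.$$

Let $E$ and $O$ be disjoint subsets of $[0,\ell-3]$, the *equations* and the *outputs*. Call $\xi$ a *solution* if $\mu_i(\xi)=0$ for all $i\in E$.

**Proposition 4** *Let the word be admissible and let $n\ge2400R$. There are late plans $\omega^i$ for $i\in O$, a nonempty set $T$ of late plans and a period $t^*$ such that $\mathrm{conv}(T\cup\{\omega^i:i\in O\})$ is a face of $P_n$ and the following hold.*

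*i. For every affine $g$ that vanishes on $T$, there are a solution $\xi$ and a number $\kappa$ such that $g(\omega^i)=\mu_i(\xi)/2$ for $i\in O$, and the coefficient of $s_{t^*-i}$ in $g$ is $\kappa+\mu_i(\xi)$ for all $i\in[0,\ell-3]$.*

*ii. For every solution $\xi$, some affine $g$ vanishes on $T$ and has $g(\omega^i)=\mu_i(\xi)/2$ for $i\in O$.*

**Proof.** Let $B=3R$, $N=4B$ and

$$
\begin{aligned}
U&=[0,R]\ \cup\ (B+[0,\ell-1]),\\
V&=\{0,1\}\cup V_0\ \cup\ \{2B-i:i\in E\cup O\}\ \cup\ \{3B\}\ \cup\ \{4B-i:i\in[0,\ell-2]\},\\
W&=[0,R+1]\ \cup\ (B+Z)\ \cup\ (3B+[0,2])\ \cup\ (5B+[0,1]).
\end{aligned}
$$

Each element is written as a multiple of $B$ plus an offset. In $u+v-w$ the offsets contribute at most $2R+1<B$ in absolute value. So $u+v=w$ holds if and only if it holds for the multiples and for the offsets separately.

The multiples are $\{0,1\}$ in $U$, $\{0,2,3,4\}$ in $V$ and $\{0,1,3,5\}$ in $W$. The pairs $(u,v)\in U\times V$ with $u+v\in W$ are therefore:

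(a) $(u,v)$ with $u\in[0,R]$, $v\in\{0,1\}\cup V_0$ and $u+v\le R+1$;

(b) $(B+i,\ z_i-i)$ with $i\in[0,\ell-1]$;

(c) $(k,\ 3B)$ with $k\in[0,2]$;

(d) $(B+i+k,\ 2B-i)$ with $i\in E\cup O$ and $k\in[0,2]$;

(e) $(B+i+k,\ 4B-i)$ with $i\in[0,\ell-2]$ and $k\in[0,1]$.

For (b) we used admissibility and the fact that $z-i\ge2$ for every letter $z$. For $i\in O$, let $\omega^i$ be the plan of the pair (d) with $k=1$. Let $T$ consist of the plans of all other pairs. Together these plans generate the face $F(U,V,W)$.

To prove (i), represent $g$ as in Proposition 3. The pairs (a) with $v=0$ and $v=1$ show that $\alpha(u)+\gamma(u)$ and $\alpha(u)+\gamma(u+1)$ are affine on $[0,R]$. Hence $\gamma$ agrees on $[0,R+1]$ with a polynomial $\bar\gamma$ of degree at most two, and $\alpha$ agrees on $[0,R]$ with a polynomial $\bar\alpha$ such that $\bar\alpha+\bar\gamma$ is affine. Therefore

$$\bar\alpha(u)+\bar\gamma(u+v)=\bar\beta(v)+u\,\bar\theta(v)$$

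for some $\bar\beta$ and some affine $\bar\theta$. Replace $(\alpha,\beta,\theta,\gamma)$ by $(\alpha-\bar\alpha,\ \beta+\bar\beta,\ \theta+\bar\theta,\ \gamma-\bar\gamma)$, which leaves (7) unchanged. Now $\alpha=0$ on $[0,R]$ and $\gamma=0$ on $[0,R+1]$. The coefficient of $s_{2L+v}$ is $\kappa+\theta(v)-\theta(v+1)$ for a constant $\kappa$.

For $v\in V_0$, the pairs (a) with $u=0$ and $u=1$ give $\beta(v)=\theta(v)=0$. Define $\xi_z=-\gamma(B+z)$. The pairs (b) then give

$$\alpha(B+i)=\xi_{z_i}\qquad i\in[0,\ell-1].$$

By (c), $\gamma$ is affine on $3B+[0,2]$. So for fixed $i\in E\cup O$, the value of (7) at the pair (d) is $\xi_{z_{i+k}}$ plus an affine function of $k$. It vanishes for $k=0$ and $k=2$, and hence equals $\mu_i(\xi)/2$ for $k=1$. This shows that $\xi$ is a solution and gives the values $g(\omega^i)$.

Subtracting the two equations given by (e) yields

$$\theta(4B-i)=\xi_{z_i}-\xi_{z_{i+1}}+\gamma(5B)-\gamma(5B+1).$$

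Thus $\theta(4B-i-1)-\theta(4B-i)=\mu_i(\xi)$, and (i) holds with $t^*=2L+4B-1$.

To prove (ii), set $\alpha(B+i)=\xi_{z_i}$ and $\gamma(B+z)=-\xi_z$, and let $\alpha$ and $\gamma$ be zero elsewhere. Set $\beta=\theta=0$ on $\{0,1,3B\}\cup V_0$. For each $v$ occurring in (d) or (e), choose $\beta(v)$ and $\theta(v)$ so that (7) vanishes at the first and last pair with that $v$. The middle pairs in (d) then have value $\mu_i(\xi)/2$, and Proposition 3 supplies $g$. □

**Proof of Theorem 1.** We build a word by concatenating triples of symbols. A triple $(a,b,c)$ whose first position is placed in $E$ imposes $\xi_a+\xi_c=2\xi_b$.

Start with a reference symbol $o$ and one symbol for each column of $A$. Adding a constant to all variables changes no $\mu_i$, so we may assume that $\xi_o=0$. New symbols $x,x'$ are defined from existing symbols $a,b$ as follows.

- The triple $(o,a,x)$ gives $\xi_x=2\xi_a$.
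- The triple $(a,o,x)$ gives $\xi_x=-\xi_a$.
- The triples $(a,x',b)$ and $(o,x',x)$ give $\xi_x=\xi_a+\xi_b$.

Each triple determines one new variable and leaves the earlier ones unrestricted. Using the binary expansions of the entries of $A$, we obtain with $O(\sigma)$ triples symbols $x_1,\dots,x_m$ whose values are the entries of $A\xi$, where $\xi$ is the vector of column variables.

Append the triples $(o,x_i,o)$ and place their first positions in $O$. The corresponding values of $\mu/2$ are the entries of $A\xi$. Rename the symbols to obtain an admissible word with $R=O(\sigma^2)$, and apply Proposition 4. □

### 3.3 Faces, facets and separation

**Theorem 5** *With unit demands, the following hold for both choices of $P_n$.*

*i. For every rational polytope $\Pi$, the face lattice of $\Pi$ is isomorphic to an interval of the face lattice of $P_n$, with $n$ polynomial in the encoding length of the vertices of $\Pi$.*

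*ii. For every $\pi\in\mathbb Z^m$, and some $n$ polynomial in its encoding length, $P_n$ has a facet-defining inequality in which $m$ consecutive variables $s_{t+1},\dots,s_{t+m}$ have coefficients $\kappa+\pi_1,\dots,\kappa+\pi_m$ for some $\kappa$.*

*iii. $P_n$ has a facet for which every defining inequality with integer coefficients has a coefficient of absolute value $2^{\Omega(n)}$.*

*iv. Deciding whether a rational point belongs to $P_n$ is P-hard under logarithmic-space reductions.*

**Proof.** (i) Let the rows of $A$ be positive integer multiples of the vectors $(1,p)$, where $p$ ranges over the vertices of $\Pi$, and apply Theorem 1. The vector $A(1,0,\dots,0)^\top$ is positive, so $\mathrm{conv}(T)$ is a face of $F$. A face between $\mathrm{conv}(T)$ and $F$ is determined by the plans $\omega^i$ that it contains. By (6), the index sets that occur are the zero sets of the nonnegative vectors $A\xi$. These are the vertex sets of the faces of $\Pi$.

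For (ii) and (iii) we use Proposition 4 with a single output $i$, where $\mu_i(\xi)>0$ for some solution. Then $\mathrm{conv}(T)$ is a face of $P_n$ that does not contain $\omega^i$. As every proper face is an intersection of facets, some facet-defining inequality $g\ge0$ is tight on $T$ and has $g(\omega^i)>0$. Proposition 4(i) describes its coefficients.

(ii) Put $c_0=c_1=0$, and define integers $c_2,\dots,c_{m+1}$ by

$$2c_k-c_{k-1}-c_{k+1}=\pi_{m+1-k}\qquad k\in[1,m].$$

Start with $o$ and one free symbol $x$. As in the proof of Theorem 1, construct symbols with values $c_0\xi_x,\dots,c_{m+1}\xi_x$, and append them to the word in this order. Use the triple $(o,x,o)$ as the only output. The facet obtained has $\xi_x>0$, and we scale it so that $\xi_x=1$. The appended symbols give consecutive values $\mu_i$ equal to $\pi_m,\dots,\pi_1$. The periods $t^*-i$ run in the opposite order, as required.

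(iii) Let $K\ge3$, and let symbol $k\in[0,K+1]$ be the letter $3K+3+3k$. Concatenate the triples of symbols $(k+2,\ k,\ k+1)$ for $k=0,\dots,K-1$. Then $\ell=3K$, $R=6K+6$ and

$$V_0=\{3K+9,\ 3K+2,\ 3K+4\}.$$

The letters are multiples of 3 and the elements of $V_0$ are distinct modulo 3, so the word is admissible.

Take $E=\{0,3,\dots,3K-3\}$ and $O=\{1\}$. Indexing the variables by symbols, the equations are $2\xi_k=\xi_{k+1}+\xi_{k+2}$. Their solutions are $\xi_k=a+b(-2)^k$, and

$$\mu_{3k+1}(\xi)=2\xi_{k+1}-\xi_k-\xi_{k+3}=3b(-2)^k\qquad k\in[0,K-2].$$

The facet obtained has $b>0$. Its coefficients include $\kappa$, $\kappa+3b$ and $\kappa+3b(-2)^{K-2}$. If these are integers, then $3b\ge1$, and one of them has absolute value at least $2^{K-3}$. The condition $n\ge2400R$ allows $K=\Omega(n)$.

(iv) Deciding whether $Qx\le b$, $x\ge0$ is feasible, for integer $Q$ and $b$, is P-hard [7]. Put $A^\top=(Q\ \ I)$ and $\lambda=(0,b)$, so that $A^\top\lambda=b$. By Farkas' lemma, the system is feasible if and only if

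$$\lambda^\top A\xi\ge0\quad\text{whenever}\quad A\xi\ge0.\tag{8}$$

Apply Theorem 1. Let $\bar\omega$ be the average of the plans in $T$, and let $\delta=\sum_i\lambda_i(\omega^i-\bar\omega)$. An affine function $g$ that is nonnegative on $F$ vanishes at $\bar\omega$ exactly when it vanishes on $T$. In that case

$$g(\bar\omega+\delta)=\sum_i\lambda_ig(\omega^i).$$

By (6), condition (8) therefore holds if and only if $\delta$ is a feasible direction of $F$ at $\bar\omega$.

The vertices of $F$ have integer coordinates in $[0,n]$, and $n\ge200$. By Cramer's rule, $F$ is described by inequalities with integer coefficients of absolute value at most $2^{n^2}$. Any of them that is not tight at $\bar\omega$ has slack at least $1/|T|\ge n^{-2}$ there. Take

$$\varepsilon=\left(n^2\,2^{n^2}(1+\|\delta\|_1)\right)^{-1}.$$

Then (8) holds if and only if $\bar\omega+\varepsilon\delta\in F$. This point lies in the affine hull of the face $F$, so it belongs to $F$ if and only if it belongs to $P_n$.

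The word and the plans are obtained by counting and reading input bits. The point is then obtained by summation and a bounded number of arithmetic operations per term. Hence the reduction uses logarithmic space. □

Part (iii) also limits cutting-plane derivations. One round of Chvátal-Gomory cuts multiplies the largest left-hand-side coefficient needed in a description by at most the dimension [5]. So, treating all variables as integer, any polyhedron with integer hull $\mathrm{conv}(X^{2WW})$ and polynomially bounded integer coefficients has Chvátal rank $\Omega(n/\log n)$.

Universality is not peculiar to constant demand.

**Proposition 6** *Let $\Pi$ be a rational polytope and $c$ a positive integer. For all sufficiently large $n$ and every $d\in[1,c]^n$, the face lattice of $\Pi$ is isomorphic to an interval of the face lattice of $\mathrm{conv}(X^{2LS})$.*

**Proof.** Let $n'$ be the horizon given by Theorem 5(i). By van der Waerden's theorem, every sufficiently long increasing integer sequence with gaps at most $c$ contains an arithmetic progression with $n'+1$ terms. Applied to the cumulative demands, this gives $k_1<\dots<k_{n'+1}$ such that all intervals $[k_l,k_{l+1}-1]$ have the same total demand.

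Fix the stocks to zero for $t<k_1$ and for $t\ge k_{n'+1}-1$. Fix the setups to one outside $[k_1,k_{n'+1}-1]$, and to zero inside it except in the periods $k_l$. On this face, the stocks in each interval are affine functions of those at its end. After scaling, the face is therefore affinely isomorphic to the unit-demand hull with $n'$ periods and zero initial and final stocks. The latter contains the face $F$ of Theorem 5(i). □

## 4 Optimization with non-speculative costs

We now allow arbitrary demands. Throughout this section there is no initial stock, the costs are non-speculative, and $f^0,f^1\ge0$. By (3) and (4) with $k=1$, every feasible setup vector has a late plan. By Observation 1, some late plan is optimal. Running times count arithmetic operations and comparisons.

### 4.1 Arbitrary setup costs

The 3SUM problem asks whether $u+v=w$ has a solution in three given sets $U,V,W$, each containing at most $m$ nonnegative integers.

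**Proposition 7** *3SUM reduces in $O(m\log m)$ time to one instance of 2LS with non-speculative costs and at most $3m+2$ periods.*

**Proof.** Let $N\ge1$ bound the numbers, and consider the instance of Section 3.1 with $n=200N$. Let $1=k_1<\dots<k_{n'}$ be the periods in which some setup is allowed, and put $k_{n'+1}=n+1$.

Replace each interval $[k_l,k_{l+1}-1]$ by one period with $d_l=h^0_l=h^1_l=k_{l+1}-k_l$. Allowed setups keep their costs, and forbidden setups receive a prohibitive cost. The setups previously fixed to one are free, so we may assume that they are open.

In the holding cost of a late plan, this replaces $2t$ by $2k_l$ for $t\in[k_l,k_{l+1}-1]$. The change is a constant that can be computed in $O(m)$ time. By Proposition 2, the optimal value reveals $\min(u+v-w)^2$. □

So any improvement on the exponent 2 of [13], even under non-speculative costs, gives the same exponent for 3SUM.

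### 4.2 Non-increasing setup costs at the upper level

The reduction uses upper-level setup costs that increase with time. Without such increases we can do better.

**Theorem 8** *Suppose that there is no initial stock, $h^0,h^1,f^1\ge0$ and $f^0_1\ge\dots\ge f^0_n\ge0$. Then 2LS can be solved in $O(n^{3/2}\log n)$ time.*

We first recall the nested recursion, and then prove two results about paths. Let $D_k=d_{1,k-1}$, $p_k=h^0_{kn}$ and $q_k=h^1_{kn}$. Thus $D$ is non-decreasing, while $p$ and $q$ are non-increasing. Up to a constant, a unit of demand in period $t$ costs $p_{\tau^0(t)}+q_{\tau^1(t)}$.

On the nodes $[1,n+1]$, give each arc $(k,k')$ with $k<k'$ the length

$$c(k,k')=f^1_k+q_k(D_{k'}-D_k),$$

and let $H(a,b)$ be the distance from $a$ to $b$.

As in [12], delaying an upper-level setup to the next lower-level setup does not increase the cost, and unused setups can be removed. The optimal value is therefore $G(n+1)$, up to a constant, where $G(b)=0$ if $D_b=0$ and otherwise

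$$G(b)=\min_{a<b}\left\{\bar G(a)+p_aD_b+H(a,b)\right\},\qquad \bar G(a)=G(a)+f^0_a-p_aD_a.\tag{9}$$

We use the following fact, which underlies the linear-time single-level algorithms [1, 8, 16]. If lines are inserted in order of non-increasing slope and their lower envelope is queried at non-decreasing points, the total time is linear in the number of operations. Hence distances to a node, or from a set of sources with given initial values, take linear time on any sorted set of nodes.

Compute a shortest path $1=\nu_0<\nu_1<\dots<\nu_\eta=n+1$. It divides the nodes into *bands* $B_i=[\nu_i,\nu_{i+1}-1]$, with $B_\eta=\{n+1\}$. Let $\rho(k)$ be the index of the band containing $k$. An arc $(k,k')$ *advances* by $\rho(k')-\rho(k)$.

**Proposition 9** *For all $a<b$, there is a shortest path from $a$ to $b$ on which every arc advances by 1, except for at most one that advances by 0 and at most one that advances by 2.*

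**Proof.** Call the arcs $(k,k')$ and $(l,l')$ *nested* if $k\le l<l'\le k'$, or the same holds with their roles reversed. Exchanging their heads does not increase their total length, because

$$c(k,k')+c(l,l')-c(k,l')-c(l,k')=(q_k-q_l)(D_{k'}-D_{l'})\ge0.$$

Take a shortest path from $a$ to $b$, and call an arc *irregular* if it does not advance by 1. We are done if there is no irregular arc, or if there is only one and it advances by 0 or 2. Otherwise let $(k,k')$ and $(l,l')$ be the first and last irregular arcs, which may coincide.

Put $i=\rho(k)$ if $(k,k')$ advances by 0, and $i=\rho(k)+1$ otherwise. Put $j=\rho(l')$ if $(l,l')$ advances by 0, and $j=\rho(l')-1$ otherwise. Then $(k,k')$ is nested with $(\nu_i,\nu_{i+1})$, and $(l,l')$ is nested with $(\nu_j,\nu_{j+1})$. Moreover $i\le j$, with equality only for two distinct arcs inside $B_i$.

Exchange the heads of $(k,k')$ and $(\nu_i,\nu_{i+1})$. Consider the arc entering $l'$ on the path that now ends at $b$, and the arc entering $\nu_{j+1}$ on the other path. These two arcs are nested:

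- If the two irregular arcs coincide, they are $(\nu_i,l')$ and $(\nu_j,\nu_{j+1})$.
- If $i=j$, they are $(l,l')$ and $(k,\nu_{j+1})$.
- Otherwise they are $(l,l')$ and $(\nu_j,\nu_{j+1})$.

Exchange their heads too. We obtain a path from 1 to $n+1$ and a path from $a$ to $b$, with no larger total length, so both are shortest.

The second path follows the original one up to $k$, visits $\nu_{i+1},\dots,\nu_j$, and follows the original one from $l'$. If $i=j$, its only irregular arc is $(k,l')$, which advances by 0. Otherwise $(k,\nu_{i+1})$ advances by 1 or 2, $(\nu_j,l')$ advances by 0 or 1, and all other arcs advance by 1. □

The next result handles paths with a prescribed number of arcs.

**Proposition 10** *Let $S_0,\dots,S_r$, with $r\ge1$, be nonempty sorted sets of nodes of total size $m$, and suppose that $\bar G$ is known on $S_0$. In $O(m\log m)$ time one can compute, for every $b\in S_r$, the minimum of*

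$$\Psi(k)=\bar G(k_0)+p_{k_0}D_{k_r}+\sum_{j=1}^rc(k_{j-1},k_j)$$

*over the sequences $k_0<\dots<k_r=b$ with $k_j\in S_j$.*

**Proof.** In linear time, discard the nodes of $S_r$ that no such sequence reaches. Stop if none remains.

Suppose that some layer $S_j$ is a single node $v$. Compute the shortest lengths through the layers from each $a\in S_0$ to $v$, and from $v$ to each $b\in S_r$. One lower envelope of lines with slopes $p_a$, evaluated at the points $D_b$, then gives all the minima. This takes $O(m)$ time.

Otherwise let $b^*$ be the median of $S_r$. With $D_{b^*}$ fixed, an optimal sequence $k^*$ for $b^*$ is found layer by layer in $O(m)$ time.

Increasing sequences are closed under componentwise minimum and maximum. Every term of $\Psi$ that involves two indices is a product of a non-increasing and a non-decreasing sequence. Hence

$$\Psi(k\wedge k^*)+\Psi(k\vee k^*)\le\Psi(k)+\Psi(k^*).$$

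If $k$ is optimal for $b<b^*$, then $k\vee k^*$ ends at $b^*$, so $k\wedge k^*$ is also optimal for $b$. Symmetrically, each $b>b^*$ has an optimal sequence that is at least $k^*$. We recurse on the two halves of $S_r\setminus\{b^*\}$, cutting every other layer at $k^*_j$ and keeping that node on both sides.

The recursion has depth $O(\log m)$. A subproblem that is split has size at most $2\sum_j(|S_j|-1)$. The sums $\sum_j(|S_j|-1)$ of such subproblems total at most $m$ at each depth. A subproblem that is not split is no larger than its parent. So each depth takes $O(m)$ time. □

**Proof of Theorem 8.** We keep a label for each $G(b)$, initially 0 if $D_b=0$ and $+\infty$ otherwise. Every update uses the length of an actual path in place of $H(a,b)$ in (9), so labels are upper bounds.

We process a range of consecutive bands recursively. On entry, the labels in the range already account for all nodes $a$ before it. Suppose that the range has $K$ bands and $N$ nodes.

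*Case 1: $K>\max(\sqrt n,12)$.* Among the middle third of the bands, some two consecutive bands contain $O(N/K)=O(\sqrt n)$ nodes in total. Split the range between them and process the left part.

By Proposition 9, for $a$ in the left part and $b$ in the right part, some shortest path from $a$ to $b$ meets one of these two bands. For each of their nodes $v$, compute $H(\cdot,v)$ and $H(v,\cdot)$ on the range. Then update each $b\ge v$ in the right part with

$$H(v,b)+\min_a\{\bar G(a)+H(a,v)+p_aD_b\},$$

where $a\le v$ ranges over the left part. This takes $O(N)$ time for each $v$. Finally process the right part.

The recursion has depth $O(\log n)$, and the ranges at one depth are disjoint. So Case 1 takes $O(n^{3/2}\log n)$ time overall.

*Case 2: $K\le\max(\sqrt n,12)$.* We treat the bands $B_j$ of the range in order. For each, we first account for the nodes $a$ in earlier bands of the range, if there are any. Call these nodes *sources*.

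For a node $v$ of the range with $\rho(v)\le j$ and a number $\lambda$, let $o_v(\lambda)$ be the largest source $a\le v$ that minimizes

$$\bar G(a)+p_a\lambda+H(a,v).$$

As $p$ is non-increasing, $o_v(\lambda)$ is non-decreasing in $\lambda$. For fixed $\lambda$, one distance computation gives all the values $o_v(\lambda)$ in $O(N)$ time. Ties are broken by subtracting an infinitesimal multiple of $a$ from the initial value of source $a$.

Do this for $\lambda_j=D_{\nu_j}$ and for $\lambda_{j+1}$, where $\lambda_{\eta+1}=\lambda_\eta$. For each earlier band $B_i$ of the range, form the sorted set

$$U_{ij}=\{v:\ \rho(o_v(\lambda_j))\le i\le\rho(o_v(\lambda_{j+1}))\}.$$

Let $b\in B_j$, and suppose that $a=o_b(D_b)$ lies in $B_i$. Let $v$ lie on any shortest path from $a$ to $b$. At $\lambda=D_b$, the source $a$ is a minimizer for $v$, and every minimizer for $v$ is also one for $b$. Hence $o_v(D_b)=a$. Since $\lambda_j\le D_b\le\lambda_{j+1}$, it follows that $v\in U_{ij}$.

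In particular, the path of Proposition 9 lies in $U_{ij}$. It has $r\in[j-i-1,\ j-i+1]$ arcs, and its node with index $t$ lies in $B_{i+t-1}\cup B_{i+t}\cup B_{i+t+1}$. So for each $i$, and each such $r$ with $1\le r<|U_{ij}|$, we apply Proposition 10 to

$$S_0=U_{ij}\cap B_i,\qquad S_r=U_{ij}\cap B_j,$$

$$S_t=U_{ij}\cap(B_{i+t-1}\cup B_{i+t}\cup B_{i+t+1})\qquad 0<t<r,$$

unless a layer is empty. This accounts for all sources, and takes $O(1+|U_{ij}|\log n)$ time for each $i$.

It remains to account for pairs $a<b$ inside $B_j$. For these, Proposition 9 gives $H(a,b)=c(a,b)$. So (9) becomes a single-level recursion with non-increasing slopes $p_a+q_a$, which takes $O(|B_j|)$ time.

To bound the total time, fix a node $v$. For $j=\rho(v)$, it belongs to at most $K$ sets $U_{ij}$. For $j>\rho(v)$, the function $o_v$ does not depend on $j$, and $v$ belongs to

$$1+\rho(o_v(\lambda_{j+1}))-\rho(o_v(\lambda_j))$$

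sets $U_{ij}$. The sum over $j$ telescopes to at most $2K$. Thus $\sum_{i,j}|U_{ij}|\le3KN$, and the range takes $O(KN\log n)$ time.

The ranges of Case 2 are disjoint and have $K=O(\sqrt n)$, which gives the stated bound. An optimal plan is recovered by storing the minimizing $a$ with each label and recomputing a shortest path within each selected interval. □

## 5 Conclusions

We have shown that the polyhedra of uncapacitated two-level lot-sizing are universal, already with one item at each level and unit demands. Passing to the Wagner-Whitin relaxation does not simplify them in this respect. This explains why the explicit descriptions known for one level, and for the discrete sets of [15], have not been extended to the whole problem. Our results concern exact descriptions. They are compatible with polynomial-time separation through an extended formulation, and with the small gaps reported in [15].

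Three questions remain. The faces of Section 3 use upper-level setups in periods without a lower-level setup, and we do not know whether the hull of the nested plans is also universal. It would also be useful to identify demand patterns, outside the scope of Proposition 6, for which the two-level hull has a simple description. Finally, we have not shown that the exponent $3/2$ in Theorem 8 is best possible.
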